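# Sharp large-sample convergence rates of ADMM for utility-based shortfall risk portfolio optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Li, and Jiang (2025) apply the alternating direction method of multipliers (ADMM) to the sample average approximation of a shortfall risk portfolio problem and prove an $O(k^{-1/2})$ rate with a sample-dependent constant. We determine how far this rate can be improved for large samples. We consider long-only portfolios with Gaussian or Student returns, a nonbinding return constraint, and a constant penalty proportional to $1/m$. The sample size $m$ tends to infinity before the iteration number $k$ does.

For the loss $u_+^\eta/\eta$, the root-mean-square feasibility residual has exact order $k^{-3/(4-2\eta)}$ if $1\le\eta<2$, and it converges linearly if $\eta=2$. If $\eta>2$, it is $\exp(-\Theta(k^{2/\eta}))$ for Gaussian returns and $\Theta(k^{-(q-2)/(2\eta-4)})$ for Student returns with $q>\eta$ degrees of freedom. For the exponential loss and Gaussian returns it is $\exp(-\Theta(\log^2k))$, and we identify the constant. In particular, the exponent $1/2$ cannot be raised uniformly in the sample size, even for the cubic loss and two assets. For that loss and $3<q<4$, the reported objective stays below the optimal value by an amount of exact order $k^{-(q-3)}$, whose exponent can be arbitrarily small.

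## 1 Introduction

Utility-based shortfall risk (UBSR) measures the capital needed to bring an expected loss below a threshold (Föllmer & Schied, 2002). The growth of the loss function controls how strongly extreme outcomes are penalized. In computations, the expectation is usually replaced by an average over $m$ scenarios, which gives the sample average approximation (SAA); see Hu and Zhang (2018).

Xiao, Li, and Jiang (2025) solve the SAA portfolio problem by ADMM. Their Theorem 3.1 bounds the feasibility and objective residuals by $O(k^{-1/2})$, with a constant that depends on the sample. Their experiments, with power and exponential losses and up to $10^5$ scenarios, show much faster convergence. It is therefore natural to ask which rate survives as the sample grows.

Existing theory does not answer this question. Davis and Yin (2016) show that the exponent $1/2$ is optimal for general convex problems in infinite dimension. Chen et al. (2026) attain it in fixed dimension with instances that depend on the horizon. Neither construction is a portfolio problem. If one block has a Lipschitz gradient, Douglas–Rachford splitting has rates of order $1/k$ under stepsize restrictions (Davis & Yin, 2017; Liu & Hu, 2026). For piecewise linear-quadratic problems ADMM converges linearly (Yang & Han, 2016), with instance-dependent constants.

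In this paper, we pass to the limit $m\to\infty$ in the ADMM iteration and find the rate of the limiting iteration. Table 1 summarizes the results. The rate is determined by the scenarios at which the curvature of the loss is large. These lie near the origin for powers below two, and in the tail for higher powers and the exponential loss. Among these losses, only the quadratic one gives linear convergence under Gaussian returns. The polynomial exponents take every value above $1/2$, although each instance is a fixed, strongly convex population problem.

**Table 1.** Comparison with existing rates for the feasibility residual. Our rows concern the limit $m\to\infty$ on the simplex, with penalty $\kappa/m$ and a nonbinding return constraint. Here $\varsigma_*^2$ is the variance of the optimal portfolio, and $q>\max\{2,\eta\}$.

| Reference | Setting | Rate |
|---|---|---|
| Davis and Yin (2016) | General convex, infinite dimension | Exponent $1/2$ is optimal |
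| Chen et al. (2026) | General convex, instance depends on $k$ | $\Omega(k^{-1/2})$ |
| Xiao et al. (2025) | UBSR, fixed sample | $O(k^{-1/2})$ |
| This paper | $1\le\eta<2$, Gaussian or Student | $\Theta(k^{-3/(4-2\eta)})$ |
| This paper | $\eta=2$, Gaussian or Student | $O(e^{-ck})$ |
| This paper | $\eta>2$, Student | $\Theta(k^{-(q-2)/(2\eta-4)})$ |
| This paper | $\eta>2$, Gaussian | $\exp(-\Theta(k^{2/\eta}))$ |
| This paper | $l(u)=e^{\beta u}$, Gaussian | $\exp\big(-(1+o(1))\frac{\log^2k}{4\beta^2\varsigma_*^2}\big)$ |

We also show that, for Student returns with $\eta<q<2\eta-2$, ADMM systematically underestimates the risk of its own portfolio. Moreover, from a start that satisfies the risk constraint strictly, tuning the constant penalty to the horizon can at most double the polynomial exponents.

The closest earlier idea known to us comes from optimal control. Pörner and Wachsmuth (2016) bound the error of a Bregman iteration through the measure of a nearly degenerate set. Our upper bounds also use the residual monotonicity of He and Yuan (2015), a truncation in the spirit of weak Poincaré inequalities (Röckner & Wang, 2001), and a Lyapunov function with a cross term, as in hypocoercivity (Villani, 2009). The lower bounds mainly use the fact that the $k$th multiplier is a $k$-Lipschitz function of the scenario.

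Section 2 describes the model and the algorithm. Section 3 derives the limiting iteration. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P)$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they may depend on the model, the penalty and the starting point, but not on iteration numbers or on the parameter $K$ below. The relation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for all large $k$.

## 2 Preliminaries

### 2.1 Utility-Based Shortfall Risk

Let $X\in\mathbb R^n$ be the return vector, with mean $\mu$, and put $B=1+|X|$. Let $\mathcal W$ be the standard simplex. Given $\lambda>0$, $\alpha\in[0,1)$ and a return target $R_0$, define
$$
S(w)=\inf\{t:\mathbb E\,l(-X^\top w-t)\le\lambda\},\qquad F(w)=(1-\alpha)S(w)-\alpha\mu^\top w .
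$$

**Assumption 1.**

(a) Either $l(u)=u_+^\eta/\eta$ with $\eta\ge1$ and $\mathbb EB^{\max\{2,\eta\}}<\infty$, or $l(u)=e^{\beta u}$ with $\beta>0$ and $\mathbb Ee^{bB}<\infty$ for all $b$.

(b) $X$ has a continuous positive density. The densities of $X^\top w$, $w\in\mathcal W$, have a common bound.

(c) Some $w^*\in\mathcal W$ satisfies $F(w)-F(w^*)\ge c|w-w^*|^2$ on $\mathcal W$, and $\mu^\top w^*>R_0$.

Under (a), $S(w)$ is the unique solution $t$ of $\mathbb E\,l(-X^\top w-t)=\lambda$. The function $S$ is finite and convex on $\mathbb R^n$, hence Lipschitz on $\mathcal W$.

We use two models of the form $X=\mu+\Sigma^{1/2}Y$ with $\Sigma\succ0$. In the *Gaussian model*, $Y$ is standard normal, as in Section 5.2 of Xiao et al. (2025). In the *Student model*, the loss is a power and $Y$ has density proportional to $(1+|y|^2/q)^{-(n+q)/2}$, where $q>\max\{2,\eta\}$. In both models we require the minimizer of $F$ on $\mathcal W$ to satisfy $\mu^\top w^*>R_0$.

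**Lemma 2.1.** *Both models satisfy Assumption 1.*

*Proof.* Put $\varsigma(w)=(w^\top\Sigma w)^{1/2}$, which is bounded away from zero on $\mathcal W$. Then $X^\top w$ has the law of $\mu^\top w+\varsigma(w)Y_1$, and (a) and (b) are immediate.

We have $F(w)=-\mu^\top w+(1-\alpha)\phi(\varsigma(w))$, where $\phi(\varsigma)$ is the shortfall risk of $\varsigma Y_1$. The function $\phi$ is convex, and the strict Jensen inequality gives $\phi(\varsigma)>\phi(0)$ for $\varsigma>0$. Hence $\phi(\varsigma)-c\varsigma$ is convex and nondecreasing on $[\min_{\mathcal W}\varsigma,\infty)$ for some $c>0$. The kernel of $\nabla^2\varsigma(w)$ is spanned by $w$, which is not parallel to the simplex. Thus $\varsigma$, and with it $F$, is strongly convex on $\mathcal W$. ∎

### 2.2 Preliminaries on ADMM

Let $\xi_1,\dots,\xi_m$ be independent copies of $X$, with sample mean $\mu_m$, and let $R$ be the matrix with rows $\xi_i^\top$. The SAA problem is
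$$
\min_{w\in\mathcal W,\ t}\ (1-\alpha)t-\alpha\mu_m^\top w\quad\text{s.t.}\quad\mu_m^\top w\ge R_0,\quad\frac1m\sum_{i=1}^m l(-\xi_i^\top w-t)\le\lambda. \tag{1}
$$
Algorithm 1 of Xiao et al. (2025) uses the augmented Lagrangian
$$
\begin{aligned}
&(1-\alpha)t-\alpha\mu_m^\top w+\nu_1^\top(Rw+t\mathbf 1+z)+\nu_2(\mu_m^\top w-s-R_0)\\
&\qquad+\frac\sigma2\Big(|Rw+t\mathbf 1+z|^2+(\mu_m^\top w-s-R_0)^2\Big).
\end{aligned}
$$
Each iteration minimizes exactly over $(w,t)\in\mathcal W\times\mathbb R$, and then over $s\ge0$ and $z$ with $m^{-1}\sum_i l(z_i)\le\lambda$. It then increases each multiplier by $\sigma$ times its residual. We fix $x^0=(w^0,t^0)\in\mathcal W\times\mathbb R$ and start, as their implementation does, from $z^0=-Rw^0-t^0\mathbf 1$, $s^0=0$ and zero multipliers.

We take $\sigma=\kappa/m$ with $\kappa>0$. This scale is suggested by the constant in their Theorem 3.1, which contains $|\nu_1^*|^2/\sigma+\sigma|z^0-z^*|^2$. Here $|\nu_1^*|^2\ge(1-\alpha)^2/m$, and $|z^0-z^*|^2$ is typically of order $m$.

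## 3 ADMM in the Large-Sample Limit

Assumption 1 is in force from now on.

### 3.1 Problem Formulation

For $x=(w,t)$, put
$$
Ax=-X^\top w-t,\qquad f(x)=\frac{(1-\alpha)t-\alpha\mu^\top w}{\kappa},\qquad\mathcal Z=\{z\in L^2:\mathbb E\,l(z)\le\lambda\}.
$$
The map $A:\mathbb R^{n+1}\to L^2$ is injective, and $\mathcal Z$ is closed and convex. Write $x^*=(w^*,S(w^*))$, $z^*=Ax^*\in\mathcal Z$, $f^*=f(x^*)$ and $\gamma=(1-\alpha)/\kappa$. Starting from $z^0=Ax^0$ and $y^0=0$, define
$$
\begin{aligned}
x^k&=\arg\min_{x\in\mathcal W\times\mathbb R}\ f(x)+\tfrac12\|Ax-z^{k-1}+y^{k-1}\|^2,\\
z^k&=\mathcal P_{\mathcal Z}(Ax^k+y^{k-1}),\qquad y^k=y^{k-1}+Ax^k-z^k .
\end{aligned}\tag{2}
$$
The quantities of interest are
$$
r^k=Ax^k-z^k,\qquad p^k=z^k-z^{k-1},\qquad e_k=\|r^k\|^2+\|p^k\|^2,\qquad\Delta_k=\kappa\big(f(x^k)-f^*\big).
$$

As in the finite-sample case, the projection is governed by one multiplier.

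**Lemma 3.1.** *For each $u\in L^2$ there is $\rho\ge0$ such that $z=\mathcal P_{\mathcal Z}u$ equals $\operatorname{prox}_{\rho l}(u)$ pointwise and $\rho(\mathbb E\,l(z)-\lambda)=0$.*

*Proof.* If $u\in\mathcal Z$, take $\rho=0$. Otherwise, note that $l(\operatorname{prox}_{\rho l}u)$ is continuous and nonincreasing in $\rho>0$ and is at most $l(0)+u^2/(2\rho)$. Its expectation therefore decreases continuously from $\mathbb E\,l(u)>\lambda$ to $0$. Choose $\rho$ at which it equals $\lambda$. The resulting $z$ minimizes $\frac12\|z-u\|^2+\rho\,\mathbb E\,l(z)$, so it is the projection. ∎

Thus $y^k=\rho_kg^k\ge0$, where $\rho_k\ge0$ and $g^k\in\partial l(z^k)$. We regard $y^k$ and $z^k$ as functions of the scenario $X$, defined on all of $\mathbb R^n$. The map $I-\operatorname{prox}_{\rho_kl}$ is $1$-Lipschitz and $|w^k|\le1$. By induction,
$$
y^k\text{ is a }k\text{-Lipschitz function of the scenario.}\tag{3}
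$$

**Proposition 3.2.** *Fix $k$ and run ADMM on (1) with $\sigma=\kappa/m$. Almost surely, as $m\to\infty$, its $k$th pair $(w,t)$ converges to $x^k$, its scaled feasibility residual $m^{-1/2}|Rw+t\mathbf 1+z|$ converges to $\|r^k\|$, and its objective value minus the optimal value of (1) converges to $\Delta_k$.*

*Proof.* Almost surely, the empirical laws converge weakly and their second moments converge. Fix such a sample sequence. By Skorokhod's representation, there are random vectors $X_m$ with these laws that converge to $X$ in $L^2$ on a common probability space.

Identify vectors in $\mathbb R^m$ with functions of $X_m$, and put $y=-\nu_1/\sigma$. By Lemma 3.1, the $z$-update is $\mathcal P_{\mathcal Z}$. After division by $\kappa$, the $x$-update is that of (2) with $X_m$ in place of $X$, plus the term
$$
\frac1{2m}\big(\mu_m^\top w-s-R_0+\nu_2/\sigma\big)^2 .
$$
At each fixed iteration, $s$ and $\nu_2/\sigma$ remain bounded as $m\to\infty$, so this term vanishes. The limiting quadratic is strongly convex, and $\mathcal P_{\mathcal Z}$ is nonexpansive. Induction on $k$ now gives convergence of $(x,z,y)$.

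Finally, the empirical shortfall risks converge almost surely to $S$ on a countable dense set. By convexity they converge uniformly on $\mathcal W$. Since $w^*$ is feasible for large $m$, the optimal value of (1) tends to $F(w^*)$. ∎

Consequently, any bound $\psi(k)$ on the scaled residual that holds with probability at least $1/2$ for all large $m$ must satisfy $\psi(k)\ge\|r^k\|$. The same applies to $|\Delta_k|$.

### 3.2 Basic Estimates

Under heavy tails, the population problem need not have a multiplier in $L^2$. The following arguments do not use one.

The optimality conditions of (2) give, for $k\ge1$, $x\in\mathcal W\times\mathbb R$ and $z\in\mathcal Z$,
$$
f(x)-f(x^k)+\langle y^k+p^k,A(x-x^k)\rangle\ge0,\qquad\langle y^k,z-z^k\rangle\le0.\tag{4}
$$
The second inequality implies $\langle r^k,p^k\rangle\ge0$ for $k\ge2$. Varying $t$ in the first, and then taking $x=x^*$, gives
$$
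\mathbb Ey^k+\mathbb Ep^k=\gamma,\tag{5}
$$
$$
\mathcal L_k:=f(x^k)-f^*+\langle y^k,r^k\rangle\le\langle y^k,z^*-z^k\rangle+\langle p^k,z^*-Ax^k\rangle.\tag{6}
$$
Put $v^k=p^k+r^k$ and $\omega^k=v^{k+1}-v^k$. Then
$$
A(x^{k+1}-x^k)=v^{k+1}-r^k=p^k+\omega^k.\tag{7}
$$

**Lemma 3.3.** *We have $\|\omega^k\|^2\le e_k-e_{k+1}$ for $k\ge1$. Moreover, $t^k$ is bounded below and $e_k\to0$.*

*Proof.* Add the first inequality of (4) at $k$ and at $k+1$, each tested at the other iterate. By (7), this gives $\langle v^{k+1}-p^k,v^{k+1}-r^k\rangle\le0$, which is equivalent to $\|v^{k+1}\|^2+\|\omega^k\|^2\le e_k$. Since $\|v^{k+1}\|^2\ge e_{k+1}$, the first claim follows.

Jensen's inequality gives $\mathbb Ez^k\le C$. As $\|r^k\|^2\le e_1$, both $t^k$ and $f(x^k)$ are bounded below. For $k\ge2$, (4) and (6) yield
$$
\|y^k\|^2+\|z^k-z^*\|^2\le\|y^{k-1}\|^2+\|z^{k-1}-z^*\|^2+2\big(f^*-f(x^k)\big).
$$
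Hence $u^k=y^k+z^k$ satisfies $\|u^k\|\le C\sqrt k$. Since $v^j=u^j-u^{j-1}$, summation by parts gives
$$
ke_{2k}\le\sum_{j=k+1}^{2k}\|v^j\|^2=\langle u^{2k},v^{2k}\rangle-\langle u^k,v^k\rangle-\sum_{j=k}^{2k-1}\langle u^j,\omega^j\rangle\le C\sqrt k+Ck\sqrt{e_k-e_{2k}} .
$$
The sequence $e_k$ converges, so the right side is $o(k)$. ∎

If $l$ is differentiable, we also have the pointwise inequality
$$
y^k\le\max\{y^{k-1},\ \rho_kl'(Ax^k)\}.\tag{8}
$$
Indeed, $y^k>y^{k-1}$ forces $z^k<Ax^k$.

**Lemma 3.4.** *For all large $k$,*
$$
\mathbb E\,l(z^k)=\lambda,\qquad c\le\rho_k\le C,\qquad|t^k|\le C,\qquad y^k\le CkB .
$$
*Except when $\eta=1$, we also have $|z^k|+|r^k|\le CB$.*

*Proof.* By (5), $\mathbb Ey^k\to\gamma>0$. Together with (3), this gives $y^k\le CkB$. For our losses $g^k\le C(1+l(z^k))$, so $\mathbb Eg^k\le C$. Hence $\rho_k\ge c$ for large $k$, and then $\mathbb E\,l(z^k)=\lambda$.

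Put $\bar\rho_k=\max_{j\le k}\rho_j$. Consider any set of large indices on which $\bar\rho_k/\rho_k$ is bounded. By Lemma 3.3, $Ax^j\le CB$ for all $j$. If $l$ is differentiable, (8) gives $y^k\le\bar\rho_kl'(CB)$, so $z^k\le CB$ on this set of indices. If $\eta=1$, then $z^k_+\le CB+|r^k|$ is bounded in $L^2$. In both cases the variables $l(z^k)$ are uniformly integrable.

Choose $a_0$ with $l(a_0)=\lambda/2$. Uniform integrability and $\mathbb E\,l(z^k)=\lambda$ imply $\mathbb P(z^k>a_0)\ge c$. Hence $\mathbb Eg^k\ge c$ and $\rho_k\le C$ on this set of indices.

Apply this first to the indices with $\rho_k=\bar\rho_k$. It shows that $\bar\rho_k$ is bounded, so the argument applies to all large indices. Since $z^k\le B+|r^k|-t^k$ and $\mathbb P(z^k>a_0)\ge c$, Markov's inequality bounds $t^k$ above. Finally, if $l$ is differentiable and $z^k\le0$, then
$$
z^k=Ax^k+y^{k-1}-y^k\ge Ax^k-\rho_kl'(0)\ge-CB.\qquad∎
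$$

## 4 Upper Bounds

We first bound the error committed by treating $t^k$ as the risk of $w^k$. We then convert this bound into a contraction over windows of iterations.

### 4.1 An Error Bound for the Risk Estimate

Put $d_k=S(w^k)-t^k$ and $\hat z^k=Ax^k-d_k$. Then $\mathbb E\,l(\hat z^k)=\lambda$ and $|\hat z^k|\le CB$. For large $k$, define
$$
D_k=\mathbb E\big[l(\hat z^k)-l(z^k)-g^k(\hat z^k-z^k)\big]=-\mathbb E\big[g^k(r^k-d_k)\big]\ge0 .
$$

**Definition 4.1.** A function $T\ge0$ is *admissible* if $d_k^2+D_k\le C(Ke_k+T(K))$ for all large $k$, uniformly over integers $K\ge1$.

**Lemma 4.2.**

*(a) If $1\le\eta<2$, then $T(K)=K^{-(1+\eta)/(2-\eta)}$ is admissible.*

*(b) Let $\eta\ge2$ or let $l$ be exponential, and set $l''\equiv1$ when $\eta=2$. Suppose that a random variable $h\ge1$ satisfies $\mathbb E[hB^2]<\infty$ and $l''(\max\{z^k,\hat z^k\})\le Ch$ for all large $k$. Then $T(K)=\mathbb E[hB^2;\,h>K]$ is admissible.*

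*Proof.* Convexity and $\mathbb E\,l(z^k)=\mathbb E\,l(\hat z^k)$ give
$$
\mathbb E[g^k(r^k-d_k)]\le0\le\mathbb E[l'(\hat z^k)(r^k-d_k)].
$$
As in Lemma 3.4, uniform integrability shows that $\mathbb Eg^k$ and $\mathbb E\,l'(\hat z^k)$ are at least $c$. Therefore
$$
|d_k|\le C\,\mathbb E\big[(g^k+l'(\hat z^k))|r^k|\big],\qquad D_k\le\mathbb E\big[(l'(\hat z^k)-g^k)(\hat z^k-z^k)\big].\tag{9}
$$

(a) Since $2\eta-2\le\eta$, both $g^k$ and $l'(\hat z^k)$ are bounded in $L^2$. Thus $d_k^2\le Ce_k$. Subgradients of $l$ at distinct points $a,b$ differ by at most $\max\{|a|,|b|\}^{\eta-2}|a-b|$. Hence, for $\delta>0$,
$$
(l'(\hat z^k)-g^k)(\hat z^k-z^k)\le\delta^{\eta-2}(r^k-d_k)^2+2\delta^\eta\mathbf 1_{\{|\hat z^k|\le\delta\}} .
$$
Assumption 1(b) gives $D_k\le C(\delta^{\eta-2}e_k+\delta^{1+\eta})$. Take $\delta=K^{-1/(2-\eta)}$.

(b) We have $g^k+l'(\hat z^k)\le ChB$. By (9) and the Cauchy–Schwarz inequality, $d_k^2\le C\,\mathbb E[h(r^k)^2]$. Since $l''$ is nondecreasing,
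$$
D_k\le C\,\mathbb E[h(r^k-d_k)^2]\le C\,\mathbb E[h(r^k)^2].
$$
Split this expectation at $h=K$ and use $|r^k|\le CB$. ∎

By Lemma 3.4, we may always take $h=B^{\eta-2}$ for $\eta\ge2$, and $h=e^{CB}$ for the exponential loss. In every case, there is therefore an admissible $T$ with $T(K)\to0$.

### 4.2 Contraction over Windows

**Proposition 4.3.** *Let $T$ be admissible. There is an integer $N$ such that, for all large $k$ and all integers $K,i\ge1$,*
$$
F(w^k)-F(w^*)+|x^k-x^*|^2\le C\big(Ke_k+T(K)\big),\tag{10}
$$
$$
e_{k+iNK}\le2^{-i}e_k+T(K)/K.\tag{11}
$$

*Proof.* Put $\Lambda=Ke_k+T(K)$. For $j\ge k$, monotonicity of $e_j$ gives $d_j^2+D_j+e_j\le C\Lambda$. By (5),
$$
G_j:=\frac{F(w^j)-F(w^*)}{\kappa}=f(x^j)-f^*+\gamma d_j=\mathcal L_j+\rho_jD_j+d_j\,\mathbb Ep^j .
$$
Thus $|G_j-\mathcal L_j|\le C\Lambda$. By (4) and (6), $\mathcal L_j\le C\sqrt\Lambda\,|x^j-x^*|$. Quadratic growth and the Lipschitz continuity of $S$ give $|x^j-x^*|^2\le C(G_j+d_j^2)$. Combining these inequalities, we obtain
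$$
|x^j-x^*|^2+G_j+|\mathcal L_j|\le C\Lambda\qquad(j\ge k),
$$
which proves (10).

Next, $r^{j+1}-r^j=A(x^{j+1}-x^j)-p^{j+1}$ and $\langle y^j,p^{j+1}\rangle\le0$. Hence (4) and (7) yield
$$
\begin{aligned}
\mathcal L_{j+1}-\mathcal L_j&=\|r^{j+1}\|^2+f(x^{j+1})-f(x^j)+\langle y^j,r^{j+1}-r^j\rangle\\
&\ge\|r^{j+1}\|^2-\langle p^j,p^j+\omega^j\rangle .
\end{aligned}
$$
To compensate for the negative term, let $M_j=\langle v^j,A(x^j-x^*)\rangle$. Using $\langle r^j,p^j\rangle\ge0$, we find
$$
M_{j+1}-M_j=\langle v^j,p^j+\omega^j\rangle+\langle\omega^j,A(x^{j+1}-x^*)\rangle\ge\|p^j\|^2-C\sqrt\Lambda\,\|\omega^j\| .
$$
Thus $V_j=\mathcal L_j+2M_j$ satisfies $|V_j|\le C\Lambda$ and
$$
V_{j+1}-V_j\ge\|r^{j+1}\|^2+\|p^j\|^2-C\sqrt\Lambda\,\|\omega^j\| .
$$
Sum over $k\le j\le k+J$. Since $\sum_{j\ge k}\|\omega^j\|^2\le e_k\le\Lambda/K$, we get
$$
Je_{k+J}\le C\Lambda+C\Lambda\sqrt{J/K}.
$$
For $J=NK$ with $N$ sufficiently large, this gives $e_{k+NK}\le\frac12(e_k+T(K)/K)$. Iteration proves (11). ∎

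### 4.3 Convergence Results

Write $\varsigma_*^2=w^{*\top}\Sigma w^*$ in the Gaussian model.

**Theorem 4.4.** *Under Assumption 1, $x^k\to x^*$ and $e_k=o(1/k)$. Moreover:*

1. *If $1\le\eta<2$, then $e_k=O(k^{-3/(2-\eta)})$ and $F(w^k)-F(w^*)=O(k^{-(1+\eta)/(2-\eta)})$.*
2. *If $\eta=2$, then $e_k\le Ce^{-ck}$.*
3. *In the Student model with $\eta>2$, $e_k=O(k^{-(q-2)/(\eta-2)})$.*
4. *In the Gaussian model with $\eta>2$, $e_k+|x^k-x^*|\le C\exp(-ck^{2/\eta})$.*
5. *In the Gaussian model with exponential loss, $\limsup_k\log e_k/\log^2k\le-1/(2\beta^2\varsigma_*^2)$.*

*Proof.* Choose an admissible $T$ that tends to zero. Letting $k\to\infty$ and then $K\to\infty$ in (10) gives $x^k\to x^*$.

For fixed $i$, take $K=\lfloor k/(iN)\rfloor$ in (11). This gives
$$
e_{2k}\le2^{-i}e_k+T(K)/K.\tag{12}
$$
With $i=2$, we obtain $2ke_{2k}\le\frac12ke_k+o(1)$. Hence $ke_k\to0$ along powers of two, and along all integers by monotonicity. In the same way, if $T(K)/K=O(K^{-a})$, then (12) with $i>a$ gives $e_k=O(k^{-a})$.

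Part 1 now follows from Lemma 4.2(a) and from (10) with $K=k$. For part 2, take $h=1$ and $K=1$, so that $T(K)=0$. For part 3, take $h=B^{\eta-2}$, which gives $T(K)=O(K^{-(q-\eta)/(\eta-2)})$.

In part 4, the same $h$ gives $T(K)\le C\exp(-cK^{2/(\eta-2)})$. Take $K=\lceil k^{1-2/\eta}\rceil$, apply (11) from a fixed starting index, and then apply (10).

For part 5, fix $\varepsilon\in(0,1)$. Choose a large $k_1$ such that $\max\{Ax^j,\hat z^j\}\le z^*+\varepsilon B$ for $j\ge k_1$. By (8),
$$
y^k\le\max\{y^{k_1},\,Ce^{\beta(z^*+\varepsilon B)}\}\qquad(k\ge k_1).
$$
Since $y^{k_1}\le Ck_1B$, Lemma 4.2(b) applies with $h=\max\{B,e^{\beta(z^*+\varepsilon B)}\}$. The variable $z^*+\varepsilon B$ is a $(\varsigma_*+C\varepsilon)$-Lipschitz function of $Y$, and $hB^2$ has moments of all orders. Hölder's inequality and Gaussian concentration give
$$
\log T(K)\le(1-\varepsilon)\log\mathbb P(h>K)+O(1)\le-(1-\varepsilon-o(1))\frac{\log^2K}{2\beta^2(\varsigma_*+C\varepsilon)^2}.
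$$
Take $K=\lceil k/\log^3k\rceil$ and apply (11) from a fixed starting index. The first term of (11) is then $\exp(-\Omega(\log^3k))$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

For $\eta=1$, problem (1) is a linear program. Part 1 shows that, in the large-sample limit, unmodified ADMM has a last-iterate optimality gap of $O(k^{-2})$.

## 5 Lower Bounds

### 5.1 An Obstruction for Lipschitz Multipliers

The optimal multiplier is proportional to $l'(z^*)$. Except when $\eta=2$, this is not a Lipschitz function of the scenario. The next lemma measures the resulting error for power losses, without reference to any algorithm.

For $w\in\mathcal W$, define the event $E_b(w)=\{|X+bw/|w||\le b/2\}$. For large $b$ and bounded $t$, we have $B\le2b$ and $cb\le-X^\top w-t\le Cb$ on this event. Its probability is at least $cb^{-q}$ in the Student model and at least $e^{-Cb^2}$ in the Gaussian model, uniformly in $w$.

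**Lemma 5.1.** *Let $x=(w,t)\in\mathcal W\times\mathbb R$ with $|t|\le C_0$, and let $\rho\ge1/C_0$. Let $y,z$ be measurable functions of the scenario such that $y\in\rho\,\partial l(z)$, $\mathbb Ey\le C_0$, and $y$ is $H$-Lipschitz with $H\ge1$. The following hold with constants that depend only on $C_0$ and the model.*

*(a) If $1\le\eta<2$, then $\|Ax-z\|^2\ge cH^{-3/(2-\eta)}$.*

*(b) In the Student model with $\eta>2$, put $M=H^{1/(\eta-2)}$. With probability at least $cM^{-q}$, we have $B\le CM$, $Ax\ge M$ and $z\le Ax/2$. In particular, $\|Ax-z\|^2\ge cM^{2-q}$.*

*Proof.* (a) Let $\delta=c_1H^{-1/(2-\eta)}$ with $c_1$ small. Consider the scenarios
$$
\xi=\xi'-(t+a)\frac{w}{|w|^2},\qquad\xi'\perp w,\quad|\xi'|\le1,\quad|a|\le2\delta .
$$
They lie in a fixed compact set, and $Ax=a$ at $\xi$. Fix $\xi'$. We claim that $|Ax-z|>\delta/2$ throughout at least one of the intervals $a\in[-2\delta,-\delta]$ and $a\in[\delta,2\delta]$.

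Suppose this fails at a point of the first interval. There $z<0$, so $y=0$. Since $|w|\ge n^{-1/2}$, we have $y\le4\sqrt nH\delta$ throughout the second interval. For small $c_1$, this is less than $(\delta/2)^{\eta-1}/C_0$. Hence $z<\delta/2$ throughout the second interval, which proves the claim. The density of $X$ is bounded below on compact sets, so Fubini's theorem gives $\|Ax-z\|^2\ge c\delta^3$.

(b) The Lipschitz and mean bounds imply $y\le CHB$. On $E_b(w)$, it follows that
$$
z\le(CHb)^{1/(\eta-1)}\le Cb\,(M/b)^{(\eta-2)/(\eta-1)} .
$$
Take $b=C_1M$ with $C_1$ sufficiently large. ∎

### 5.2 The Feasibility Residual

**Theorem 5.2.** *Under Assumption 1, the following hold as $k\to\infty$.*

1. *If $1\le\eta<2$, then $\|r^k\|\asymp k^{-3/(4-2\eta)}$.*
2. *In the Student model with $\eta>2$, $\|r^k\|\asymp k^{-(q-2)/(2\eta-4)}$.*
3. *In the Gaussian model with $\eta>2$, $-\log\|r^k\|\asymp k^{2/\eta}$.*
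4. *In the Gaussian model with exponential loss, $-\log\|r^k\|/\log^2k\to1/(4\beta^2\varsigma_*^2)$.*

*Proof.* Theorem 4.4 supplies all the upper bounds on $\|r^k\|$. By (3) and Lemma 3.4, Lemma 5.1 applies with $H=k$. This proves parts 1 and 2.

*Part 3.* Put $\rho^*=\gamma/\mathbb E\,l'(z^*)$ and $\varepsilon_j=|x^j-x^*|+|\rho_j-\rho^*|$. For large $j$, Lemma 3.4 gives
$$
|\mathbb E\,l'(z^j)-\mathbb E\,l'(z^*)|\le C\,\mathbb E\big[B^{\eta-2}|z^j-z^*|\big]\le C\big(\sqrt{e_j}+|x^j-x^*|\big).
$$
Together with (5) and Theorem 4.4, this yields $\varepsilon_j\le C\exp(-2c_2j^{2/\eta})$ for some $c_2>0$.

Fix an index $k_0$ from which Lemma 3.4 holds. For large $k$, put $b=C_1k^{1/\eta}$ and $K=b^{\eta-2}$, and work pointwise on $E_b(w^*)$. The constants in the pointwise estimates below do not depend on $C_1$.

For $j>k_0$, we have $z^*\in[cb,Cb]$ and $|z^j|\le Cb$. By convexity and homogeneity of $l'$, the secant slope $H_j$ of $\rho^*l'$ between these two points lies in $[cK,CK]$. Define $\theta_j=\rho^*l'(z^*)-y^j$. Then
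$$
\theta_j=H_j(z^*-z^j)+O(\varepsilon_jbK),\qquad z^*-z^j=r^j+O(\varepsilon_jb),\qquad\theta_j=\theta_{j-1}-r^j .
$$
Consequently,
$$
r^j=\theta_j/H_j+O(\varepsilon_jb),\qquad(1+1/H_j)\,\theta_j=\theta_{j-1}+O(\varepsilon_jb).\tag{13}
$$
Let $\Pi_j=\prod_{i=k_0+1}^j(1+1/H_i)$. For $j\le k$, we have $j/K\le C_1^{2-\eta}j^{2/\eta}$. We may therefore fix $C_1$ so large that $\Pi_j\le\exp(c_2j^{2/\eta})$ for all $k_0\le j\le k$. Then $\sum_{k_0<j\le k}\Pi_{j-1}\varepsilon_j\le C$.

Since $y^{k_0}\le Cb$, summing (13) gives
$$
\Pi_k\theta_k\ge\theta_{k_0}-Cb\ge cbK
$$
for large $k$. The first relation in (13) now gives $r^k\ge\exp(-c_2k^{2/\eta})$ on $E_b(w^*)$ for large $k$. This event has probability at least $e^{-Cb^2}$, which proves part 3.

*Part 4.* Lemma 3.4 gives $z^k\le\beta^{-1}\log(CkB)$. Fix $\varepsilon>0$. For large $k$, it follows that $r^k\ge1$ on the event
$$
\{Ax^k\ge(1+\varepsilon)\beta^{-1}\log k,\ \ B\le\log^2k\}.
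$$
The variable $Ax^k$ is Gaussian, with bounded mean and with variance tending to $\varsigma_*^2$. Also $\mathbb P(B>\log^2k)\le\exp(-c\log^4k)$ for large $k$. Hence
$$
\log\|r^k\|^2\ge-(1+o(1))\frac{(1+\varepsilon)^2\log^2k}{2\beta^2\varsigma_*^2}.
$$
Let $\varepsilon\to0$. ∎

### 5.3 The Objective Residual under Heavy Tails

In the Student model, after $k$ iterations the multiplier has not reached its optimal value on losses of size well above $k^{1/(\eta-2)}$. These losses are therefore underweighted in the risk estimate $t^k$.

**Theorem 5.3.** *In the Student model with $2<\eta<q<2\eta-2$, we have $\Delta_k<0$ for all large $k$, and*
$$
-\Delta_k\asymp S(w^k)-t^k\asymp k^{-(q-\eta)/(\eta-2)} .
$$

*Proof.* Put $M=k^{1/(\eta-2)}$ and $\tau=M^{\eta-q}$. By Theorem 4.4, $\sqrt{e_k}\le CM^{1-q/2}=o(\tau)$. For fixed $\varepsilon\in(0,1]$ and large $k$, the Student tail gives
$$
\mathbb E\big[B^{\eta-1}|r^k|;\,B\le\varepsilon M\big]\le C\varepsilon^{\eta-1-q/2}\tau,\qquad\mathbb E\big[B^\eta;\,B>\varepsilon M\big]\le C\varepsilon^{\eta-q}\tau.\tag{14}
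$$
The first bound uses the Cauchy–Schwarz inequality and $q<2\eta-2$. With $\varepsilon=1$, (9) and (14) give $|d_k|\le C\tau$. Moreover,
$$
-\Delta_k=(1-\alpha)d_k-\big(F(w^k)-F(w^*)\big)\le(1-\alpha)d_k .
$$
It remains to prove $\Delta_k\le-c\tau$. By (6),
$$
\Delta_k/\kappa\le\langle y^k,z^*-z^k\rangle-\langle y^k,r^k\rangle+o(\tau).\tag{15}
$$

Since $\mathbb E\,l(z^*)=\mathbb E\,l(z^k)$, the first term on the right equals
$$
-\rho_k\,\mathbb E\big[l(z^*)-l(z^k)-l'(z^k)(z^*-z^k)\big].
$$
The integrand is nonnegative. Consider the event of Lemma 5.1(b) for $x^k$, with $H=k$. As $x^k\to x^*$, we have $z^*\ge3M/4$ and $z^k\le2z^*/3$ on this event for large $k$. There the integrand is at least $cM^\eta$. Hence the first term of (15) is at most $-c\tau$.

For the second term, (5) and dominated convergence show that $\rho_k$ has a positive limit. Fix $\varepsilon'\in(0,1)$. Choose $k_1$ such that $|Ax^j-z^*|\le\varepsilon'B$ and $\rho_j\le(1+\varepsilon')\rho_k$ for all $j,k\ge k_1$. By (8),
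$$
z^k\le\max\big\{(Ck_1B)^{1/(\eta-1)},\ (1+\varepsilon')(z^*_++\varepsilon'B)\big\}.
$$
Since $\eta>2$, this implies $z^k\le z^*_++C\varepsilon'B$ on $\{B>\varepsilon M\}$ for large $k$. On this event, $r^k\ge-C\varepsilon'B$ if $z^*\ge0$, while $y^k\le C\varepsilon'B^{\eta-1}$ if $z^*<0$. In both cases $y^kr^k\ge-C\varepsilon'B^\eta$. By (14),
$$
\langle y^k,r^k\rangle\ge-C\big(\varepsilon^{\eta-1-q/2}+\varepsilon'\varepsilon^{\eta-q}\big)\tau
$$
for large $k$, with $C$ independent of $\varepsilon$ and $\varepsilon'$. Choose $\varepsilon$ small and then $\varepsilon'$ small, and substitute in (15). ∎

**Example 5.4.** Take two assets, the cubic loss $l(u)=u_+^3/3$, and Student returns with $q=3+\theta$, where $0<\theta<1$. This loss satisfies all the smoothness and convexity conditions used by Xiao et al. (2025). For every $\kappa>0$,
$$
\|r^k\|\asymp k^{-(1+\theta)/2},\qquad-\Delta_k\asymp k^{-\theta}.
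$$
Thus no feasibility exponent above $1/2$ holds for the whole family with constants independent of $m$. For the objective residual, no positive exponent does. When $\theta<1/2$, the constant in their $O(k^{-1/2})$ objective bound must be unbounded in $m$. This is consistent with their theorem, which concerns a fixed sample.

### 5.4 Tuning the Penalty

The preceding results keep $\kappa$ fixed. We finally allow it to depend on the horizon. The quantity $\kappa\|p^k\|$ below is the dual residual of (2).

**Corollary 5.5.** *Suppose that $t^0>S(w^0)$. In the setting of part 1 or part 2 of Theorem 5.2, let $a=3/(4-2\eta)$ or $a=(q-2)/(2\eta-4)$, respectively. There is $c>0$, independent of both $k$ and $\kappa$, such that*
$$
\max\{\|r^k\|,\ \kappa\|p^k\|,\ |\Delta_k|\}\ge ck^{-2a}\qquad\text{for all }k\ge1,\ \kappa>0 .
$$

*Proof.* All constants in this proof are independent of $\kappa$. If $y^{j-1}=0$ and $z^{j-1}=Ax^{j-1}$, then $x^j$ minimizes $f(x)+\frac12\|A(x-x^{j-1})\|^2$. Hence $|x^j-x^{j-1}|\le C/\kappa$. If also $t^j\ge S(w^j)$, then $y^j=0$ and $z^j=Ax^j$.

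For $\kappa\ge C_1k$ with $C_1$ large, induction therefore keeps $x^1,\dots,x^k$ so close to $x^0$ that $t^j-S(w^j)\ge(t^0-S(w^0))/2$. Thus $\Delta_k\ge c$.

Now let $\kappa<C_1k$. We may assume that $|\Delta_k|\le1$ and $\kappa\|p^k\|\le(1-\alpha)/2$. Then $|t^k|\le C$, and (5) gives $(1-\alpha)/2\le\mathbb E[\kappa y^k]\le3/2$. Since $\mathbb Eg^k\le C$, we have $\kappa\rho_k\ge c$. By (3), $\kappa y^k$ is $C_1k^2$-Lipschitz. Apply Lemma 5.1 to $\kappa y^k$ and $z^k$. ∎

## 6 Conclusion

We have determined the large-sample feasibility rate of constant-penalty ADMM for long-only UBSR portfolios with a nonbinding return constraint. The results cover power losses under Gaussian or Student returns, and the exponential loss under Gaussian returns. The general $O(k^{-1/2})$ bound is pessimistic for Gaussian data. For the cubic loss under heavy tails, its exponent cannot be raised uniformly in the sample size, and the risk estimate can converge more slowly still.

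The upper bounds concern the limit $m\to\infty$ at each fixed $k$. We do not quantify how large $m$ must be relative to $k$, and we do not analyze the adaptive penalty rule used in the experiments of Xiao et al. (2025). Locating the crossover to fixed-sample behavior, and deciding whether the optimality-gap bound in Theorem 4.4 is sharp, are left for future work.

## References

Chen, K., Sun, D., Yuan, Y., Zhang, G., & Zhao, X. (2026). *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*. arXiv:2608.16610.

Davis, D., & Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting methods in communication, imaging, science, and engineering* (pp. 115–163). Springer.

Davis, D., & Yin, W. (2017). Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Mathematics of Operations Research, 42*(3), 783–805.

Föllmer, H., & Schied, A. (2002). Convex measures of risk and trading constraints. *Finance and Stochastics, 6*(4), 429–447.

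He, B., & Yuan, X. (2015). On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numerische Mathematik, 130*(3), 567–577.

Hu, Z., & Zhang, D. (2018). Utility-based shortfall risk: Efficient computations via Monte Carlo. *Naval Research Logistics, 65*(5), 378–392.

Liu, K., & Hu, J. (2026). *Sharp last-iterate objective bounds for Douglas–Rachford splitting*. arXiv:2612.01305.

Pörner, F., & Wachsmuth, D. (2016). An iterative Bregman regularization method for optimal control problems with inequality constraints. *Optimization, 65*(12), 2195–2215.

Röckner, M., & Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis, 185*(2), 564–603.

Villani, C. (2009). Hypocoercivity. *Memoirs of the American Mathematical Society, 202*(950).

Xiao, R., Li, Z., & Jiang, R. (2025). *An alternating direction method of multipliers for utility-based shortfall risk portfolio optimization*. arXiv:2510.19614.

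Yang, W. H., & Han, D. (2016). Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. *SIAM Journal on Numerical Analysis, 54*(2), 625–640.
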